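\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{asm}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newtheorem{rem}{\bf Remark}
\newtheorem{cor}{\bf Corollary}

\title{\LARGE \bf A Stiffness Threshold for Initialization-free\\
Network Size Estimation by Blended Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the precision needed to read the size of a network from the equilibrium of its blended dynamics, when identifiers come from $\{1,\dots,M\}$ and any subset of them may be present. The local vector fields are Lipschitz on a common compact convex invariant set. The stiffness of a design is its Lipschitz constant times the sensitivity of its equilibria to constant disturbances. Its dynamic range is the diameter of the set divided by the smallest gap between equilibria of networks of different sizes. For the first stage of the estimator of Lee, Kim, Lee, and Shim, both are of order $M^2$. For fixed state dimension and fixed $\varepsilon\in(0,1)$, we show that the stiffness can be lowered to $M^{1+\varepsilon}$ with polynomial dynamic range, whereas stiffness $M^{1-\varepsilon}$ forces a dynamic range of $M^{\Omega(\log M/\log\log M)}$. A scalar design with stiffness $3$ and dynamic range $M^{O(\log M)}$ nearly attains this bound. A variant of it needs no knowledge of $M$ and gives the exact size of every undirected connected network from every initial condition.
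\end{abstract}

\section{Introduction}\label{sec:intro}
Many distributed algorithms are tuned with the number $N$ of participating agents. When agents come and go, the network has to find this number by itself. Lee, Kim, Lee, and Shim \cite{LKLS} gave an estimator for agents with unique identifiers that has two features:
\begin{itemize}
\item[(F1)] An agent builds its dynamics from its own identifier, without global information.
\item[(F2)] The estimate becomes exact from every initial condition.
\end{itemize}

Their tool is the {\it blended dynamics} \cite{Kim16,LeeShim}. Let the agent with identifier $a$ run a vector field $f_a$, and let $S$ be the set of identifiers present. Under strong diffusive coupling and a stability condition, the agents approximately follow
\begin{align}\label{eq:blend}
\dot s=f_S(s):=\frac1{|S|}\sum_{a\in S}f_a(s).
\end{align}
The network can therefore count itself if the equilibrium $s_S$ of \eqref{eq:blend} determines $N=|S|$.

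The first stage of \cite{LKLS} uses
\begin{align}\label{eq:source}
f_a(s)=-s+4a^2\max\{a-s,0\}
\end{align}
to find the largest identifier $a_{\max}$. By \cite[Theorem 1]{LKLS},
\begin{align}\label{eq:sourceEq}
s_S=\frac{4a_{\max}^3}{N+4a_{\max}^2}\in\Big(a_{\max}-\frac14,\,a_{\max}\Big).
\end{align}
A second stage then computes $N$. Note, however, that \eqref{eq:sourceEq} already determines $a_{\max}$ and hence $N$. If the identifiers are at most $M$, then $O(\log M)$ binary digits of $s_S$ suffice. The price is that the slopes of \eqref{eq:source} range from $-1$ to $-(4M^2+1)$. Such a spread of time scales is costly to integrate, and it enters the convergence guarantee of \cite{LKLS}.

This paper asks how far the spread can be reduced. We measure it by the {\it stiffness} $\kappa$, and we measure the precision by the {\it dynamic range} $K$; both are defined in Section \ref{sec:main}. For a fixed state dimension and a fixed $\varepsilon\in(0,1)$, the answer is as follows.
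\begin{itemize}
\item Stiffness $M^{1+\varepsilon}$ is possible with $K=M^{O(1/\varepsilon)}$.
\item Stiffness at most $M^{1-\varepsilon}$ forces $K\ge M^{\Omega(\log M/\log\log M)}$. This is the main result.
\item Stiffness $3$ is possible with $K=M^{O(\log M)}$.
\end{itemize}
Thus, with words of $O(\log M)$ digits, the exponent $2$ in the stiffness of \eqref{eq:source} can be replaced by any number above $1$ and by no number below $1$. We also turn the design of stiffness $3$ into an algorithm with (F1) and (F2). For a given graph, gain, and initial state, its settling time is $O(\log^2a_{\max})$, while the time constant guaranteed in \cite{LKLS} is of order $a_{\max}^4$.

The lower bound comes from mergers. If two disjoint networks have almost the same equilibrium, then so does their union, which is larger than either. We show that moderate stiffness always produces two such networks whose equilibria are extremely close.

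The bound concerns Lipschitz fields on a compact convex invariant set, with the size read from the equilibrium of \eqref{eq:blend}. It does not cover discontinuous fields (such as the rounding between the two stages of \cite{LKLS}), max-type couplings, or randomized algorithms.

\subsection{Literature Survey}
Averaging the indicator of one distinguished agent gives $1/N$ \cite{Shames}, but has to be initialized. The estimator of \cite{Lee18} removes the initialization by means of blended dynamics; see also \cite[Section 2.1]{LeeShim}. It keeps the distinguished agent, as does the recent discrete-time version in \cite{Heo}. Randomized max-consensus dispenses with that agent and gives a statistical estimate \cite{Deplano}. The closest work to ours is \cite{LKLS}, which is exact and lets any agent leave. Lower bounds are known in message-passing and shared-state models, for example on the rounds needed for counting \cite{DLV} and on the memory needed for self-stabilizing leader election \cite{Blin}. We know of no earlier lower bound on the precision of counting by blended dynamics.

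Our constructions embed in a vector field the standard search for one element of a set by repeated partitioning. Assadi, Chakrabarty, and Khanna \cite{ACK} proved this search optimal for linear queries to nonnegative real vectors, using duality and Carath\'eodory's theorem. Chakrabarti and Stoeckl \cite{CS} studied Boolean vectors, using zero-sum and sunflower arguments. Those bounds trade queries against rounds. A vector field has no rounds, since its values depend continuously on the state, and we handle this dependence by a fixed-point argument.

Two ingredients of our proof have earlier forms. Many disjoint subsets with equal sums were obtained by Erd\H{o}s and S\'ark\"ozy \cite{ES}, and for vectors in \cite[Section 7]{Chen}. Lemma \ref{lem:sums} is a version in which the cardinality is prescribed. The rounding step in Lemma \ref{lem:refine} is the Shapley--Folkman argument \cite{Starr}.

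\subsection{Notation and Preliminaries}
We write $[m]:=\{1,\dots,m\}$ and $\Z_+:=\{1,2,\dots\}$, and $\log$ has base $2$. The symbol $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set. A {\it group} is a finite nonempty set of identifiers. A vector $n$ is an {\it outward normal} of a convex set $X$ at $s\in X$ if $n^T(x-s)\le0$ for all $x\in X$. A map $f$ is {\it $\lambda$-contractive} if
\[
(s-s')^T\big(f(s)-f(s')\big)\le-\lambda|s-s'|^2\quad\text{for all }s,s'.
\]
For an undirected connected graph, $\mathcal N_i$ is the set of neighbors of agent $i$, $\mathcal L$ is the Laplacian, and $\lambda_2$ is its smallest positive eigenvalue. The all-ones vector is $1_N$.

\subsection{Organization}
Section \ref{sec:main} presents the designs and then the lower bound. Section \ref{sec:ex} works out a small example, and Section \ref{sec:con} concludes. The supporting proofs are in the Appendix.

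\section{Stiffness and Dynamic Range of\\Network Size Estimation}\label{sec:main}
Let $M\ge2$, and let $X\subset\R^d$ be compact and convex with diameter $R>0$. A {\it design of order $d$} consists of maps $f_a:X\to\R^d$, $a\in[M]$, and constants $L,\lambda>0$ that satisfy the following assumptions.

\begin{asm}\label{asm:lip}
Each $f_a$ is $L$-Lipschitz, and $n^Tf_a(s)\le0$ for every $s\in X$ and every outward normal $n$ at $s$.
\end{asm}
\begin{asm}\label{asm:gain}
For every group $S\subseteq[M]$, the map $f_S$ has a zero $s_S\in X$, and $|f_S(s)|\ge\lambda|s-s_S|$ for all $s\in X$.
\end{asm}
\begin{asm}\label{asm:sep}
The number $\delta:=\min\{|s_S-s_T|:|S|\ne|T|\}$ is positive.
\end{asm}

Assumption \ref{asm:lip} makes $X$ forward invariant. Assumption \ref{asm:gain} says that a constant disturbance $w$ added to \eqref{eq:blend} moves its equilibrium by at most $|w|/\lambda$. Assumption \ref{asm:sep} says that the equilibrium determines the size. The {\it stiffness} and the {\it dynamic range} are
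\begin{align*}
\kappa:=L/\lambda\ge1,\qquad K:=R/\delta.
\end{align*}
Neither depends on the units of time or state. One may think of $\log K$ as the length of a fixed-point word that covers $X$ and resolves $\delta$.

Assumptions \ref{asm:lip} and \ref{asm:gain} cover the contractive setting of blended dynamics theory. Suppose that the $f_a$ are $L$-Lipschitz on $\R^d$ and that every $f_S$, including those of single agents, is $\lambda$-contractive. Then both assumptions hold on the ball with center $s_{\{1\}}$ and radius $\kappa\max_a|s_{\{a\}}-s_{\{1\}}|$.

The fields \eqref{eq:source} form a design on $X=[0,M]$ with $\kappa=4M^2+1$. By \eqref{eq:sourceEq}, equilibria with different $a_{\max}$ are more than $3/4$ apart. Those with the same $a_{\max}=a$ and different sizes are at least $4a^3/(5a^2)^2$ apart. Hence $K\le25M^2/4$.

\subsection{Proposed Designs and Algorithm}
Call $|S\cap P|/|S|$ the {\it share} of a set $P$ in the group $S$. Shares are averages, so \eqref{eq:blend} can compute them. If $P$ has a positive share and is cut into parts, then some part has a positive share. Repeated cutting ends at a single identifier, whose share is $1/N$. Our designs record the successive answers at successively finer scales of one equilibrium. The details, and the proof of the next theorem, are in Appendix \ref{app:designs}.

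\begin{thm}\label{thm:upper}
For every $M\ge2$, the following designs exist, with all $f_a$ being $\frac12$-contractive.
\begin{itemize}
\item[(i)] For every $d\ge1$, a design of order $d$ with
\[
\kappa=3,\qquad K\le(4M)^{2\lceil\log M/\log(d+1)\rceil}.
\]
\item[(ii)] For every integer $A\in[2,M]$, a design of order $1$ with
\[
\kappa\le5AM,\qquad K\le(2M)^{9\lceil\log M/\log A\rceil}.
\]
\end{itemize}
\end{thm}

These designs use the bound $M$. To obtain (F1), we begin the search with a step that finds the number of binary digits of $a_{\max}$. This gives one field $f_a:\R\to\R$ for each $a\in\Z_+$ and one readout $\hat N:\R\to\Z$, all independent of the network. Algorithm \ref{algo} runs them with the proportional-integral coupling of \cite{WangElia,LKLS}.

\begin{algorithm}
\caption{Dynamics of agent $i$ with identifier $a_i$}\label{algo}
{\bf Preset:} any common gain $\gamma>0$\\
{\bf Initial state:} any $z_i(0),\mu_i(0)\in\R$
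\begin{align}\label{eq:PI}
\begin{split}
\dot z_i&=f_{a_i}(z_i)+\gamma\sum_{j\in\mathcal N_i}(z_j-z_i+\mu_j-\mu_i)\\
\dot\mu_i&=-\gamma\sum_{j\in\mathcal N_i}(z_j-z_i)
\end{split}
\end{align}
{\bf Output:} $\hat N(z_i(t))$
\end{algorithm}

\begin{thm}\label{thm:algo}
There are maps $f_a:\R\to\R$, $a\in\Z_+$, with difference quotients in $[-\frac32,-\frac12]$, a map $\hat N$, and an absolute constant $C$ with the following property. On every fixed undirected connected graph of $N$ agents with distinct identifiers, every solution of \eqref{eq:PI} satisfies $\hat N(z_i(t))=N$ for all $i$ and all
\[
t\ge\frac{C}{g^2}\Big(\ell^2+\log\frac{1+|z(0)|+|\mu(0)|}{g}\Big).
\]
Here $\ell$ is the number of binary digits of $a_{\max}$, and $g:=\min\{1,\gamma\lambda_2\}$ (with $g:=1$ if $N=1$).
\end{thm}

The proof is in Appendix \ref{app:algo}.

\begin{rem}
Algorithm \ref{algo} has two states per agent, and none of its gains grows with the identifiers. The algorithm of \cite{LKLS} has three states, a coupling gain $a_{\max}^3$, and a guaranteed time constant above $32a_{\max}^4/(\gamma\lambda_2)^2$. In exchange, Algorithm \ref{algo} uses $O(\ell^2)$ digits of $z_i$, and its fields have many linear pieces.
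\end{rem}

\subsection{Analysis and Main Result}
We now show that the extra digits are needed, up to a factor $\log\log M$. We look for a point $s$ at which $f_S(s)$ is very small for two disjoint groups $S$. The groups are assembled from interchangeable blocks. Fix a positive integer $B$.

\begin{defn}
An $(r,m,b,\tau)$-array at $s\in X$ has at most $r$ rows. Row $j$ consists of $m$ pairwise disjoint groups $T_{j,1},\dots,T_{j,m}\subseteq[M]$ of size $b$, called blocks, a positive integer $n_j$, and a vector $\alpha_j\in\R^d$. They satisfy
\begin{align}\label{eq:array}
\sum_jn_j=B,\quad\sum_jn_j\alpha_j=0,\quad|f_{T_{j,i}}(s)-\alpha_j|\le\tau
\end{align}
for all $j$ and $i$. Blocks in different rows may overlap. A selection is a union of $B$ pairwise disjoint blocks, of which $n_j$ are taken from row $j$.
\end{defn}

The blocks have equal size, so \eqref{eq:array} gives
\begin{align}\label{eq:sel}
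|f_S(s)|\le\tau\quad\text{for every selection }S.
\end{align}
If $m\ge2Bb$, there are two disjoint selections. Indeed, choose their $2B$ blocks one at a time. Fewer than $2Bb$ identifiers have been used before any choice, and they meet fewer than $m$ blocks of any row.

The first lemma lets us combine blocks into larger ones with nearly equal averages. Its proof is in Appendix \ref{app:sums}.

\begin{lem}\label{lem:sums}
Let $w_1,\dots,w_m\in\{0,\dots,H\}^D$, and let $k$ be an integer with $k\ge4+4D\log(kH+1)$. Then there are $\lfloor m/(2k^2)\rfloor$ pairwise disjoint sets $I\subseteq[m]$, each with exactly $k$ elements, that have the same sum $\sum_{i\in I}w_i$.
\end{lem}

The second lemma is the central step. It gains a factor of order $B/(d\kappa)$ in accuracy, while the block size grows only by the much smaller factor $k$. Its proof is in Appendix \ref{app:refine}.

\begin{lem}\label{lem:refine}
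Let Assumptions \ref{asm:lip} and \ref{asm:gain} hold, and let $B\ge6d\kappa$. Suppose that an $(r,m,b,\tau)$-array with $\tau>0$ exists at some point of $X$, and that an integer $k$ satisfies
\[
k\ge4+4rd\log(2kB+1),\qquad m':=\Big\lfloor\frac m{2k^2}\Big\rfloor\ge2Bkb.
\]
Then an $(r+d,\,m',\,kb,\,12d\kappa\tau/B)$-array exists at some point of $X$.
\end{lem}

Iterating Lemma \ref{lem:refine} gives the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{asm:lip} and \ref{asm:gain} hold, and suppose that $W:=M/(48d\kappa)\ge1$. Put
\[
\Gamma:=\frac{(\log W)^2}{28\log(d\log M)}.
\]
Then there are a point $s\in X$ and disjoint groups $S,T\subseteq[M]$ of equal size such that
\begin{align}\label{eq:two}
|f_S(s)|,\ |f_T(s)|\le\tfrac12\lambda RM\,2^{-\Gamma}.
\end{align}
If Assumption \ref{asm:sep} also holds, then
\begin{align}\label{eq:main}
\log K\ge\Gamma-\log M.
\end{align}
\end{thm}
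\begin{proof}
Let $\theta:=d\log M$. Since $M\ge48$, we have $\theta\ge5$. Choose
\[
B:=\big\lceil12d\kappa\sqrt W\,\big\rceil,\quad k:=\lceil\theta^2\rceil,\quad J:=\Big\lfloor\frac{\log W}{14\log\theta}\Big\rfloor.
\]
Then $6d\kappa\le B\le24d\kappa\sqrt W$ and $2k^3\le\theta^7$. Hence
\begin{align}\label{eq:budget}
(2k^3)^J\le\sqrt W\le\frac{M}{2B}.
\end{align}
For $0\le p\le J$, define
\[
m_p:=\lfloor M/(2k^2)^p\rfloor,\qquad\tau_p:=LRW^{-p/2}.
\]
By \eqref{eq:budget}, $m_p\ge2Bk^p$. We claim that a $(1+pd,m_p,k^p,\tau_p)$-array exists for each such $p$.

For $p=0$, take any point of $X$ and one row with the blocks $\{1\},\dots,\{M\}$, $n_1=B$, and $\alpha_1=0$. Each $f_a$ has a zero in $X$, so $|f_a|\le LR$ on $X$, and \eqref{eq:array} holds.

Suppose that the claim holds for some $p<J$. Then $J\ge1$, and \eqref{eq:budget} gives $2kB+1\le M$. Moreover, $1+pd\le Jd\le(d\log M)/28$. Therefore
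\[
4+4(1+pd)d\log(2kB+1)\le4+\theta^2/7\le k.
\]
We also have $\lfloor m_p/(2k^2)\rfloor=m_{p+1}\ge2Bk^{p+1}$ and $12d\kappa/B\le W^{-1/2}$. Lemma \ref{lem:refine} now gives the claim for $p+1$.

Let $s$ be the point of the last array. Since $m_J\ge2Bk^J$, this array has two disjoint selections $S$ and $T$. The choice of $J$ gives $W^{J/2}\ge2^\Gamma/\sqrt W$, and so
\[
\tau_J\le\lambda R\,\kappa\sqrt W\,2^{-\Gamma}\le\tfrac12\lambda RM\,2^{-\Gamma}.
\]
Together with \eqref{eq:sel}, this proves \eqref{eq:two}.

Finally, $f_{S\cup T}=(f_S+f_T)/2$ obeys the same bound at $s$. Assumption \ref{asm:gain}, applied to $S$ and to $S\cup T$, yields
\[
\delta\le|s_S-s|+|s-s_{S\cup T}|\le RM\,2^{-\Gamma},
\]
which is \eqref{eq:main}.
\end{proof}

Let $K^*(M,d,\kappa)$ be the infimum of $K$ over the designs of order $d$ with stiffness at most $\kappa$.

\begin{cor}\label{cor}
Fix $\varepsilon\in(0,1)$ and let $M\to\infty$.
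\begin{itemize}
\item[(i)] For every $d$, $K^*(M,d,M^{1+\varepsilon})\le M^{O(1/\varepsilon)}$.
\item[(ii)] If $d$ is fixed and $3\le\kappa\le M^{1-\varepsilon}$, then
\[
\Omega\Big(\frac{\varepsilon^2\log^2M}{\log\log M}\Big)\le\log K^*(M,d,\kappa)\le O(\log^2M).
\]
\item[(iii)] If $\log M\le d\le M^{\varepsilon^2/500}$ and $3\le\kappa\le M^{1-\varepsilon}$, then
\[
\log K^*(M,d,\kappa)=\Theta\big(\log^2M/\log d\big),
\]
with constants that depend only on $\varepsilon$.
\end{itemize}
\end{cor}
\begin{proof}
For (i), use Theorem \ref{thm:upper}(ii) with $A=\lfloor M^\varepsilon/5\rfloor$, and regard its interval $X$ as a segment in $\R^d$. The upper bounds in (ii) and (iii) follow from Theorem \ref{thm:upper}(i). In both cases $W\ge M^{\varepsilon/2}$ for large $M$, and \eqref{eq:main} gives the lower bound in (ii). In (iii), we have $\log(d\log M)\le2\log d$. Thus $\Gamma\ge\varepsilon^2\log^2M/(224\log d)\ge2\log M$, and $\log K\ge\Gamma/2$.
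\end{proof}

\begin{rem}[Unnoticed mergers]
Add the constant disturbance $-f_S(s)$ to the field of every agent of $S$, and $-f_T(s)$ to that of every agent of $T$. Their sizes are bounded by \eqref{eq:two}. On any connected graphs on $S$ and on $T$, the system \eqref{eq:PI}, with states in $\R^d$, then has an equilibrium with all $z_i=s$. Shift the $\mu_i$ of $T$ by a constant so that one agent of $T$ has the same $\mu_i$ as one agent of $S$. An edge between these two agents doubles the network and changes no state. Reading $\mu_i$ or $a_i$ in addition to $z_i$ therefore does not help.
\end{rem}

\begin{rem}[Approximate counting]
For an integer $t\ge2$, replace $48$ by $24t$ in the definition of $W$. The same proof gives $m_J\ge tBk^J$, and hence $t$ disjoint selections. With this $W$, the bound \eqref{eq:main} holds even if $\delta$ only separates sizes that differ by a factor of at least $t$. In particular, the lower bound of Corollary \ref{cor}(ii) persists for $t=\lfloor M^{\varepsilon/4}\rfloor$.
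\end{rem}

\begin{rem}[Settling time]
Let $d=1$, and take groups of different sizes with $s_T-s_S=\delta$. Either the right endpoint of $X$ is at least $R/2$ from $s_S$, or the left endpoint is at least $R/2$ from $s_T$. By symmetry, assume the former. The solution of $\dot s=f_S(s)$ from that endpoint decreases to $s_S$ and satisfies $s(t)-s_S\ge e^{-Lt}R/2$. It passes through $s_T$, where the readout is wrong, at a time $t\ge L^{-1}\ln(K/2)$. Hence, for scalar designs with $L=O(1)$ and $\kappa\le M^{1-\varepsilon}$, the blended dynamics needs time $\Omega(\log^2M/\log\log M)$ in the worst case.
\end{rem}

\section{Example}\label{sec:ex}
Consider Theorem \ref{thm:upper}(i) with $M=4$ and $d=1$. Let $y_1$ be the share of $\{3,4\}$. Let $y_2$ be the share of $\{4\}$ if $y_1>0$, and of $\{2\}$ otherwise. The construction in Appendix \ref{app:designs} places the equilibrium at $s_S=y_1+y_2/256$, and the size can be read within distance $2^{-14}$ of it.
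\begin{enumerate}
\item[1)] The separate networks $\{1,3\}$ and $\{2,4\}$ settle at $1/2$ and $1/2+1/512$. The first value shows that agent $3$ has share $1/2$, and the second that agent $4$ has share $1/2$. Both networks output $2$.
\item[2)] After they merge, the equilibrium is $1/2+1/1024$. Agent $4$ has share $1/4$, and the output is $4$.
\item[3)] If agent $4$ leaves and the others stay connected, the equilibrium moves to $1/3$, and the output is $3$.
\end{enumerate}
The merger leaves $y_1$ unchanged and is visible only at the finer scale. Theorem \ref{thm:main} shows that, for large $M$, every design of fixed order and moderate stiffness has mergers that are visible only at very fine scales.

\section{Conclusion}\label{sec:con}
For Lipschitz designs of fixed order that read the network size from the blended equilibrium, polynomial dynamic range is possible at stiffness $M^{1+\varepsilon}$ and impossible at stiffness $M^{1-\varepsilon}$. Below this threshold, the required word length is $\log^2M$ up to a factor $O(\log\log M)$, and stiffness $3$ already achieves $O(\log^2M)$. We have not removed the factor $\log\log M$ for fixed order, and we have not determined the dynamic range when $\kappa=M^{1+o(1)}$.

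\begin{thebibliography}{99}
\bibitem{LKLS} D.~Lee, T.~Kim, S.~Lee, and H.~Shim, ``Fully decentralized design of initialization-free distributed network size estimation,'' arXiv:2401.07472, 2024.
\bibitem{Kim16} J.~Kim, J.~Yang, H.~Shim, J.-S.~Kim, and J.~H.~Seo, ``Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents,'' {\it IEEE Trans. Autom. Control}, vol.~61, no.~10, 2016.
\bibitem{LeeShim} J.~G.~Lee and H.~Shim, ``Design of heterogeneous multi-agent system for distributed computation,'' arXiv:2101.00161, 2021.
\bibitem{Shames} I.~Shames, T.~Charalambous, C.~N.~Hadjicostis, and M.~Johansson, ``Distributed network size estimation and average degree estimation and control in networks isomorphic to directed graphs,'' in {\it Proc. Allerton Conf.}, 2012.
\bibitem{Lee18} D.~Lee, S.~Lee, T.~Kim, and H.~Shim, ``Distributed algorithm for the network size estimation: Blended dynamics approach,'' in {\it Proc. IEEE Conf. Decision and Control}, 2018.
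\bibitem{Heo} J.~Heo, H.~Shim, and J.~G.~Lee, ``Toward a decentralized design framework for discrete-time distributed algorithms via their emergent dynamics,'' arXiv:2610.29656, 2026.
\bibitem{Deplano} D.~Deplano, M.~Franceschelli, and A.~Giua, ``Dynamic max-consensus and size estimation of anonymous multi-agent networks,'' arXiv:2009.03858, 2020.
\bibitem{DLV} G.~A.~Di~Luna and G.~Viglietta, ``Optimal computation in anonymous dynamic networks,'' arXiv:2207.08061, 2022.
\bibitem{Blin} L.~Blin, L.~Feuilloley, and G.~Le~Bouder, ``Optimal space lower bound for deterministic self-stabilizing leader election algorithms,'' arXiv:1905.08563, 2019.
\bibitem{ACK} S.~Assadi, D.~Chakrabarty, and S.~Khanna, ``Graph connectivity and single element recovery via linear and OR queries,'' arXiv:2007.06098, 2020.
\bibitem{CS} A.~Chakrabarti and M.~Stoeckl, ``The element extraction problem and the cost of determinism and limited adaptivity in linear queries,'' arXiv:2107.05810, 2021.
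\bibitem{ES} P.~Erd\H{o}s and A.~S\'ark\"ozy, ``Arithmetic progressions in subset sums,'' {\it Discrete Math.}, vol.~102, 1992.
\bibitem{Chen} L.~Chen, T.~Hu, Y.~Mao, and G.~Zhang, ``Dense subset sum in multi-dimension,'' arXiv:2607.10343, 2026.
\bibitem{Starr} R.~M.~Starr, ``Quasi-equilibria in markets with non-convex preferences,'' {\it Econometrica}, vol.~37, 1969.
\bibitem{WangElia} J.~Wang and N.~Elia, ``Control approach to distributed optimization,'' in {\it Proc. Allerton Conf.}, 2010.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:designs}
We first show how to turn an adaptive search into contractive vector fields.

A {\it search tree} for a family of groups is a rooted tree whose nodes carry nonempty subfamilies. The root $o$ is internal and carries the whole family. The groups at any one leaf have the same size. Each internal node $u$ has a {\it query}, which assigns to every identifier $a$ a $\Lambda$-Lipschitz, $0$-contractive map $q_{u,a}:\R^d\to\R^d$. The {\it answer} of a group $S$ is the solution $y$ of
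\[
y=\frac1{|S|}\sum_{a\in S}q_{u,a}(y),
\]
which exists and is unique by strong monotonicity. The children $v$ of $u$ partition the groups at $u$ according to their answers $y_v$. Each node $v\ne o$ has numbers $\eta_v\in(0,1]$ and $Q_v\ge1$, and we require the following.
\begin{itemize}
\item[(T1)] For the children $v$ of a node $u$, the closed balls with centers $y_v$ and radii $\eta_v$ are pairwise disjoint, and every $q_{u,a}$ is constant on each of them.
\item[(T2)] If $v\ne o$ is internal, then $|q_{v,a}|\le Q_v$ on $\R^d$.
\item[(T3)] Each child of $o$ has finitely many descendants, and each bounded set contains finitely many answers to the query of $o$.
\end{itemize}

\begin{lem}\label{lem:tree}
For every search tree, there are $(\Lambda+\frac32)$-Lipschitz, $\frac12$-contractive maps $f_a:\R^d\to\R^d$ with
\begin{align}\label{eq:near}
|f_a(s)+s-q_{o,a}(s)|\le\tfrac13,
\end{align}
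and pairwise disjoint closed balls, one for each leaf, such that $f_S$ vanishes at the center of the ball of the leaf that carries $S$. If the path to a leaf is $o,v_1,\dots,v_h$, its ball has radius
\begin{align}\label{eq:radius}
\eta_{v_h}\prod_{i=1}^{h-1}\frac{\eta_{v_i}}{4Q_{v_i}}.
\end{align}
\end{lem}
\begin{proof}
Set $c_o=0$, $\sigma_o=1$, $\mathcal B_o=\R^d$, and $\chi_o\equiv1$. For a child $v$ of $u$, set
\[
c_v:=c_u+\sigma_uy_v,\qquad\rho_v:=\sigma_u\eta_v,\qquad\sigma_v:=\frac{\rho_v}{4Q_v}.
\]
Let $\mathcal B_v$ be the closed ball with center $c_v$ and radius $\rho_v$. This gives \eqref{eq:radius}. Define
\[
\chi_v(s):=\min\big\{1,\max\{2-2|s-c_v|/\rho_v,\,0\}\big\}.
\]
By (T1), the balls of siblings are disjoint. By (T2), answers at $v\ne o$ have norm at most $Q_v$. The balls of the children of $v$ thus lie within distance $\sigma_v(Q_v+1)\le\rho_v/2$ of $c_v$, where $\chi_v=1$. Hence two balls are disjoint unless one node descends from the other.

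For each internal node $u$, put
\[
g_{u,a}(s):=\chi_u(s)\,\sigma_u\,q_{u,a}\big((s-c_u)/\sigma_u\big),
\]
and let $f_a(s):=-s+\sum_ug_{u,a}(s)$. The sum is locally finite by (T3), so $f_a$ is locally Lipschitz. The term $g_{u,a}$ vanishes outside $\mathcal B_u$ and, by (T1), is constant on the ball of each child of $u$.

Take a point on the boundary of no ball, and let $u$ be the deepest internal node whose ball contains it. Near this point, all terms other than $g_{u,a}$ are constant. Almost everywhere, therefore, the Jacobian of $f_a$ is
\[
-I+\chi_u\,Dq_{u,a}+\sigma_u\,q_{u,a}\nabla\chi_u^T.
\]
The second term has norm at most $\Lambda$ and a negative semidefinite symmetric part. The third is zero if $u=o$, and otherwise has norm at most $2\sigma_uQ_u/\rho_u=1/2$. This proves the Lipschitz and contraction bounds.

For $v\ne o$, we have $|g_{v,a}|\le\rho_v/4$. Along any path, the radii start at $1$ or less and shrink by a factor of at least $4$ at each step. This proves \eqref{eq:near}.

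Finally, let $S$ follow the path $o=v_0,v_1,\dots,v_h$. At $c_{v_h}$, only the terms of $v_0,\dots,v_{h-1}$ can be nonzero. The average of $g_{v_i,a}(c_{v_h})$ over $a\in S$ is $\sigma_{v_i}y_{v_{i+1}}=c_{v_{i+1}}-c_{v_i}$. These averages sum to $c_{v_h}$, so $f_S(c_{v_h})=0$.
\end{proof}

Suppose that a search tree for all groups in $[M]$ has depth at most $h$ and common values $\eta_v=\eta$ and $Q_v=Q$, and that $|q_{o,a}|\le Q$ as well. By \eqref{eq:near}, the ball $X$ of radius $2Q$ about the origin satisfies Assumption \ref{asm:lip} and contains every $s_S$. Contraction gives Assumption \ref{asm:gain} with $\lambda=1/2$. Groups of different sizes lie at different leaves, so $\delta\ge\eta(\eta/4Q)^{h-1}$. We obtain a design with
\begin{align}\label{eq:compile}
\kappa=2\Lambda+3,\qquad K\le(4Q/\eta)^h.
\end{align}

In both trees below, each node has a set $P$ whose share is positive and is the same for all groups at that node. At the root, $P=[M]$. A node with $|P|=1$ is a leaf, since the common share is then $1/|S|$.

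{\it Part (i).} Cut $P$ into parts $P_0,\dots,P_d$, possibly empty, of size at most $\lceil|P|/(d+1)\rceil$. Let $q_{u,a}$ be the constant $j$th unit vector if $a\in P_j$ with $j\ge1$, and zero otherwise. The answer lists the shares of $P_1,\dots,P_d$, and so also determines that of $P_0$. Each child takes as its set a part with positive share. The depth is at most $\lceil\log M/\log(d+1)\rceil$. Distinct fractions with denominators at most $M$ differ by at least $M^{-2}$. Thus \eqref{eq:compile} applies with $\Lambda=0$, $Q=1$, and $\eta=1/(4M^2)$, which proves (i).

{\it Part (ii).} Here the query is a flattened form of the penalty in \eqref{eq:source}. Let $Y$ be the set of numbers
\[
y(j,t,n):=\frac{jAMt}{n+AMt},\qquad j\in[A],\quad1\le t\le n\le M.
\]
We have $j-y(j,t,n)=jn/(n+AMt)\in(0,1)$. The denominators are at most $2M^3$, so distinct points of $Y$ are at least $4\eta$ apart, where $\eta:=1/(16M^6)$. Let $\psi:\R\to\R$ be the continuous function that equals $y$ on $[y-\eta,y+\eta]$ for each $y\in Y$, is affine between consecutive intervals, and is constant beyond the outermost ones. It is positive, nondecreasing, and $2$-Lipschitz.

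Cut $P$ into parts $P_1,\dots,P_A$ of size at most $\lceil|P|/A\rceil$. Set
\[
q_{u,a}(y):=AM\max\{j-\psi(y),0\}\quad\text{for }a\in P_j,
\]
and $q_{u,a}:=0$ for $a\notin P$. Let $j$ be the largest index with $t:=|S\cap P_j|>0$, and let $n:=|S|$. At $y=y(j,t,n)$, only the members of $P_j$ contribute, and the average of the query is $AM(t/n)(j-y)=y$. Hence $y$ is the answer of $S$. It determines $j=\lceil y\rceil$ and the share $t/n$, and the child takes the set $P_j$. The depth is at most $\lceil\log M/\log A\rceil$. Now \eqref{eq:compile} applies with $\Lambda=2AM$ and $Q=M^3$. Since $4AM+3\le5AM$ and $4Q/\eta=64M^9\le(2M)^9$, this proves (ii).

\subsection{Proof of Theorem \ref{thm:algo}}\label{app:algo}
We build one search tree for all groups in $\Z_+$. Let $\ell(a)$ be the number of binary digits of $a$, and let the root query be the constant $q_{o,a}=2^{\ell(a)^2}$. A group with $\ell(a_{\max})=\ell$ has fewer than $2^\ell$ members. Its answer is therefore a fraction in $(2^{\ell^2-\ell},2^{\ell^2}]$ with denominator less than $2^\ell$. These intervals are at least $2$ apart, so the answer determines $\ell$. Distinct answers with the same $\ell$ are at least $4^{-\ell}$ apart.

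Below each such answer, continue with the tree of Part (i) for $d=1$ and $M=2^\ell$, restricted to the groups with that answer. Identifiers above $2^\ell$ receive the zero query there. Conditions (T1)--(T3) hold with $\eta_v=4^{-\ell-1}$ and $Q_v=1$ throughout this subtree.

Lemma \ref{lem:tree}, with $\Lambda=0$, gives maps $f_a$ with difference quotients in $[-\frac32,-\frac12]$. On the ball of each leaf, let $\hat N$ be the size of the groups at that leaf, and let $\hat N=0$ elsewhere. For the group $S$ of the network, \eqref{eq:radius} gives
\begin{align}\label{eq:read}
\hat N(x)=N\quad\text{if}\quad|x-s_S|\le4^{-(\ell+1)(\ell+2)}.
\end{align}
By \eqref{eq:near}, $|s_S|\le2^{\ell^2+1}$ and $|f_a(s_S)|\le2^{\ell^2+2}$ for $a\in S$.

Let $G:=\gamma\mathcal L$. The vector with entries $f_{a_i}(s_S)$ is orthogonal to $1_N$, so it equals $G\mu^*$ for some $\mu^*\perp1_N$. Put $e:=z-s_S1_N$, let $\nu$ be the component of $\mu-\mu^*$ orthogonal to $1_N$, and let $E^2:=|e|^2+|\nu|^2$. Then
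\begin{align}\label{eq:E0}
E(0)\le|z(0)|+|\mu(0)|+2^{\ell^2+\ell+3}/g,
\end{align}
and
\[
\dot e=-\Delta(t)e-Ge-G\nu,\qquad\dot\nu=Ge,
\]
where $\Delta(t)$ is diagonal with entries in $[\frac12,\frac32]$. We use the Lyapunov function of \cite{LKLS}, with the weight $\phi:=3/g$:
\[
V:=\frac\phi2E^2+\frac12|\nu|^2+\frac12|e+\nu|^2.
\]
It satisfies $\frac\phi2E^2\le V\le\phi E^2$. Using $\frac32|e||\nu|\le\frac g2|\nu|^2+\frac9{8g}|e|^2$, we find
\begin{align*}
\dot V&=-(\phi+1)e^T\Delta e-\phi e^TGe-\nu^T\Delta e-\nu^TG\nu\\
&\le-\frac{\phi+1}2|e|^2+\frac32|e||\nu|-g|\nu|^2\\
&\le-\frac g2E^2\le-\frac{g^2}6V.
\end{align*}
Hence $|z_i(t)-s_S|\le\sqrt2\,E(0)\exp(-g^2t/12)$. The theorem follows from \eqref{eq:read} and \eqref{eq:E0}.

\subsection{Proof of Lemma \ref{lem:sums}}\label{app:sums}
Let $\iota_1,\iota_2,\dots$ be independent and uniform on $[m]$. Let $p_j$ be the probability of a most likely value of $w_{\iota_1}+\dots+w_{\iota_j}$. Adding an independent summand cannot increase this probability, so
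\[
1=p_0\ge p_1\ge\dots\ge p_k\ge(kH+1)^{-D}.
\]
Call $j\in\{2,\dots,k\}$ {\it bad} if $p_j<p_{j-2}/2$. All the ratios $p_j/p_{j-2}$ are at most $1$, and
\[
\prod_{j=2}^k\frac{p_j}{p_{j-2}}=\frac{p_kp_{k-1}}{p_1p_0}\ge(kH+1)^{-2D}.
\]
So at most $2D\log(kH+1)\le(k-4)/2$ values are bad. Among the $k-3$ integers $j\in\{2,\dots,k-2\}$, there is thus one for which neither $j$ nor $k-j$ is bad.

Draw $(\iota_1,\dots,\iota_j)$ conditioned on its sum taking a fixed most likely value. Any two entries take prescribed values with probability at most $m^{-2}p_{j-2}/p_j\le2/m^2$. Consequently, one entry takes a prescribed value with probability at most $2/m$, and two entries coincide with probability at most $2/m$. Independently, draw a tuple of length $k-j$ in the same way, and concatenate the two. The resulting $k$-tuple has a fixed sum and satisfies the same two bounds of $2/m$.

Suppose that $t<\lfloor m/(2k^2)\rfloor$ disjoint $k$-element sets with this sum have been found. The probability that the random tuple repeats an index or meets one of them is at most
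\[
\binom k2\frac2m+\frac{2k^2t}m<\frac{2k^2(t+1)}m\le1.
\]
Hence one more set can be added, and the lemma follows by induction.

\subsection{Proof of Lemma \ref{lem:refine}}\label{app:refine}
Let the given array be at $s$. We may assume that it has exactly $r$ rows. Put $\omega(x):=\tau+L|x-s|>0$.

A {\it packing} $\pi$ is a list $I_1,\dots,I_{m'}$ of pairwise disjoint $k$-element subsets of $[m]$. In row $j$, it defines the pairwise disjoint groups $T^\pi_{j,t}:=\bigcup_{i\in I_t}T_{j,i}$, $t\in[m']$, of size $kb$. Their blended fields are
\[
f^\pi_{j,t}:=\frac1k\sum_{i\in I_t}f_{T_{j,i}}.
\]
By \eqref{eq:array} and the Lipschitz bound, for all $x\in X$,
\begin{align}\label{eq:omega}
|f_{T_{j,i}}(x)-\alpha_j|\le\omega(x),\quad|f^\pi_{j,t}(x)-\alpha_j|\le\omega(x).
\end{align}

{\it Step 1: At every point, some packing equalizes all rows.} Define
\[
\Delta_\pi(x):=\max_{j,t}|f^\pi_{j,t}(x)-f^\pi_{j,1}(x)|.
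\]
Fix $x\in X$ and write $\omega=\omega(x)$. For $i\in[m]$, list the $rd$ coordinates of the vectors $f_{T_{j,i}}(x)-\alpha_j$, $j\in[r]$. Replace each coordinate $\xi\in[-\omega,\omega]$ by $\lfloor B(\xi+\omega)/\omega\rfloor$. This gives $w_i\in\{0,\dots,2B\}^{rd}$. By Lemma \ref{lem:sums}, there is a packing whose sets have equal sums of the $w_i$. The averages of any coordinate $\xi$ over two of these sets then differ by less than $\omega/B$. Hence this packing satisfies
\begin{align}\label{eq:good}
\Delta_\pi(x)<d\,\omega(x)/B.
\end{align}

{\it Step 2: At some point, such packings balance.} There are finitely many packings. By Step 1, the continuous functions $\max\{d\omega/B-\Delta_\pi,0\}$ have a positive sum on $X$. Dividing by this sum gives continuous weights $\varphi_\pi\ge0$ with $\sum_\pi\varphi_\pi=1$, such that $\varphi_\pi(x)>0$ implies \eqref{eq:good}. Put
\[
F(x):=\sum_\pi\sum_jn_j\,\varphi_\pi(x)\,f^\pi_{j,1}(x).
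\]
Let $\Pi_X$ be the Euclidean projection onto $X$. By Brouwer's theorem, $x\mapsto\Pi_X(x+F(x))$ has a fixed point $s'\in X$, and then $F(s')$ is an outward normal at $s'$. But $F(s')$ is also a nonnegative combination of the vectors $f_a(s')$. Assumption \ref{asm:lip} gives $F(s')^TF(s')\le0$, so $F(s')=0$.

{\it Step 3: Rounding the weights.} From now on, $\pi$ ranges over the packings with $\varphi_\pi(s')>0$. Write $\omega':=\omega(s')$ and $\beta_{j\pi}:=f^\pi_{j,1}(s')$. The $r+d$ linear equations
\[
\sum_\pi y_{j\pi}=n_j\quad(j\in[r]),\qquad\sum_{j,\pi}y_{j\pi}\beta_{j\pi}=0
\]
have the nonnegative solution $y_{j\pi}=n_j\varphi_\pi(s')$. They therefore have a basic nonnegative solution $y$, with at most $r+d$ positive entries.

Let $h_j\ge1$ of these entries have first index $j$, so that $\sum_j(h_j-1)\le d$. If $h_j=1$, the entry equals the integer $n_j$. Otherwise $h_j\le2(h_j-1)$. Hence at most $2d$ entries are not integers. Round each of them up or down so as to obtain nonnegative integers $n_{j\pi}$ with $\sum_\pi n_{j\pi}=n_j$ for every $j$. The resulting imbalance is
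\[
\zeta:=\frac1B\sum_{j,\pi}n_{j\pi}\beta_{j\pi}=\frac1B\sum_{j,\pi}(n_{j\pi}-y_{j\pi})(\beta_{j\pi}-\alpha_j),
\]
and \eqref{eq:omega} gives $|\zeta|\le2d\omega'/B$.

Form one new row for each pair $(j,\pi)$ with $n_{j\pi}>0$. Its blocks are the $T^\pi_{j,t}$, its integer is $n_{j\pi}$, and its vector is $\beta_{j\pi}-\zeta$. The integers sum to $B$, and $\sum n_{j\pi}(\beta_{j\pi}-\zeta)=0$. By \eqref{eq:good},
\[
|f^\pi_{j,t}(s')-(\beta_{j\pi}-\zeta)|\le3d\omega'/B.
\]
We have obtained an $(r+d,m',kb,3d\omega'/B)$-array at $s'$.

{\it Step 4: The new point is close to the old one.} Since $m'\ge2Bkb$, the new array has a selection $S$. By \eqref{eq:sel}, $|f_S(s')|\le3d\omega'/B$. Exactly $n_j$ of the blocks of $S$ come from rows with first index $j$. At the old point $s$, their fields are within $\tau$ of $\alpha_j$ by \eqref{eq:omega}. Since $\sum_jn_j\alpha_j=0$, it follows that $|f_S(s)|\le\tau$. Assumption \ref{asm:gain} now gives
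\[
\lambda|s'-s|\le\lambda|s'-s_S|+\lambda|s-s_S|\le3d\omega'/B+\tau.
\]
Using $\kappa\ge1$ and $B\ge6d\kappa$, we obtain
\[
\omega'=\tau+L|s'-s|\le(1+\kappa)\tau+\frac{3d\kappa}B\,\omega'\le2\kappa\tau+\frac{\omega'}2.
\]
Thus $\omega'\le4\kappa\tau$, and $3d\omega'/B\le12d\kappa\tau/B$. This completes the proof.

\end{document}
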